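\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\B}{\mathbb B}
\newcommand{\E}{\mathbb E}
\newcommand{\Om}{\boldsymbol\Omega}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\lip}{lip}
\DeclareMathOperator{\sel}{sel}
\DeclareMathOperator{\diam}{diam}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}
\title{About Lipschitz selections for uniformly regular\\ collections of nonconvex sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We prove an implicit function theorem for nonsmooth nonconvex sets. A collection of super-regular sets in a Euclidean space is uniformly regular at a point if and only if this point extends to a Lipschitz selection of common points of the translated sets. The best Lipschitz constant is the reciprocal of a dual regularity constant, with no factor depending on the dimension. The same holds in every Hilbert space if the sets satisfy a square Dini condition, in particular if they are prox-regular. In infinite dimensions, super-regularity alone gives H\"older selections of every exponent below one, but not Lipschitz selections.
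\end{abstract}

\section{Introduction}

\emph{Uniform regularity}, or \emph{transversality}, of a collection of sets was introduced by Kruger \cite{Kru05,Kru09}. It serves as a qualification condition in nonsmooth calculus and as the standard hypothesis for linear convergence of projection algorithms \cite{LLM,DIL}. Kruger and Thao \cite{KT} studied the constants characterizing this property in Hilbert spaces. They combined them with the \emph{super-regularity} of Lewis, Luke and Malick \cite{LLM} to obtain convergence rates.

The property concerns the translated feasibility problems, with solution sets
\begin{equation}\label{S}
S(a):=\bigcap_{i=1}^m(\Omega_i-a_i),\qquad a=(a_1,\ldots,a_m).
\end{equation}
For transversal smooth manifolds, the implicit function theorem provides a solution $s(a)\in S(a)$ depending smoothly on $a$. For general sets, uniform regularity provides a nearby solution for each $a$ separately. It does not say whether these solutions can be chosen consistently, or whether the regularity constants control such a choice.

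Most known selection theorems require convex values. The Bartle--Graves theorem and its extension by Dontchev \cite{Don,DR} give selections which are continuous, and calm at the reference point. Messerschmidt \cite{Mes} obtains pointwise Lipschitz continuity on a dense set. In $\R^n$, the Steiner point gives Lipschitz selections with a loss of order $\sqrt n$, and it has no infinite dimensional counterpart \cite{PY}; see \cite{FS} for the general theory with finite dimensional convex values. Without convexity, Michael \cite{Mic} obtained continuous selections for paraconvex values, and Ivanov and Balashov \cite{IB} obtained Lipschitz parametrizations for values which are smooth solid bodies. The sets \eqref{S} are typically nonconvex and nonsmooth, and can have empty interior.

In this article we show that, for super-regular sets in finite dimensions, uniform regularity is \emph{equivalent} to the existence of a Lipschitz selection of \eqref{S} through the reference point. The infimum of the Lipschitz constants equals
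$$
\big(m(1-\hat c^{\,2})\big)^{-1/2},
$$
where $\hat c$ is the product space constant computed in \cite{KT}. In an arbitrary Hilbert space we obtain the same conclusion when the sets have a modulus of super-regularity $\omega$ with $\int_0^1\omega(t)^2\,dt/t<\infty$. Both results are proved for general set-valued mappings with the Aubin property. They therefore also give Lipschitz right inverses, with the exact modulus, of metrically regular mappings with nonconvex graphs. One of the tools is a Lipschitz substitute for the Steiner point on a class of nonconvex compact sets.

Section~\ref{s2} contains the definitions and the lower estimate for Lipschitz constants of selections. Selections are constructed in Section~\ref{s3} for Hilbert spaces and in Section~\ref{s4} for finite dimensions. Section~\ref{s5} applies the results to collections of sets and gives examples showing that the hypotheses cannot be dropped.

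All spaces are real Hilbert spaces, identified with their duals, and products carry the Hilbert norm. We write $\B$ for the closed unit ball, $B_\rho(x):=x+\rho\B$, $d_H$ for the Hausdorff distance, and $N_K(z)$ for the Fr\'echet normal cone to $K$ at $z$. Convex combinations are written as expectations $\E\zeta$. All random vectors take finitely many values.

\section{Uniform regularity, super-regularity and selections}\label{s2}

Let $\Om=\{\Omega_1,\ldots,\Omega_m\}$, $m>1$, be closed subsets of $X$ with a common point $\bar x$.

\begin{definition}[\cite{Kru05}]
$\Om$ is \emph{uniformly regular} at $\bar x$ if there are $\alpha,\delta>0$ such that $\bigcap_i(\Omega_i-x_i-a_i)$ meets $\rho\B$ whenever $0<\rho\le\delta$, $x_i\in\Omega_i\cap B_\delta(\bar x)$ and $\|a_i\|\le\alpha\rho$. The supremum of such $\alpha$ is denoted $\hat\theta[\Om](\bar x)$; it is zero if there are none.
\end{definition}

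Let $\widehat N_{\Omega_i}(\bar x,\delta)$ be the union of the cones $N_{\Omega_i}(x)$ over $x\in\Omega_i\cap B_\delta(\bar x)$. Put
\begin{align*}
\hat\eta[\Om](\bar x)&:=\lim_{\delta\downarrow0}\inf\Big\{\Big\|\sum_iu_i\Big\|\;\Big|\; u_i\in\widehat N_{\Omega_i}(\bar x,\delta),\ \sum_i\|u_i\|=1\Big\},\\
\hat\mu[\Om](\bar x)&:=\lim_{\delta\downarrow0}\inf\Big\{\Big\|\sum_iu_i\Big\|\;\Big|\; u_i\in\widehat N_{\Omega_i}(\bar x,\delta),\ \sum_i\|u_i\|^2=1\Big\}.
\end{align*}
Infima over the empty set are taken to be $1$ and $\infty$, respectively. It is known that $\hat\theta=\hat\eta$ \cite[Theorem~4]{Kru09}. Thus uniform regularity is equivalent to $\hat\eta>0$, and hence to $\hat\mu>0$. The formula in \cite[Proposition~7]{KT} for the product space constant can be written as $\hat\mu^2=m(1-\hat c^{\,2})$.

\begin{definition}
Let $\omega:[0,\infty)\to[0,\infty)$ be nondecreasing. A closed set $K$ is \emph{$\omega$-regular} at $\bar z\in K$ if there is $\delta>0$ such that
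\begin{equation}\label{om}
\langle u,z'-z\rangle\le\omega(\|z'-z\|)\,\|u\|\,\|z'-z\|
\end{equation}
for all $z,z'\in K\cap B_\delta(\bar z)$ and $u\in N_K(z)$. It is \emph{super-regular} at $\bar z$ if it is $\omega$-regular there for every positive constant function $\omega$. It is \emph{square Dini regular} at $\bar z$ if it is $\omega$-regular there for some $\omega$ with
\begin{equation}\label{dini}
\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty.
\end{equation}
\end{definition}

This form of super-regularity is taken from \cite[Proposition~4.4]{LLM}; compare the subsmooth sets of \cite{ADT}. Square Dini regularity implies super-regularity. It holds for convex sets ($\omega=0$), prox-regular sets \cite{PRT} ($\omega(t)=Ct$) and $C^{1,\alpha}$ manifolds ($\omega(t)=Ct^\alpha$). It also allows moduli which behave near zero like $|\log t|^{-\beta}$ with $\beta>1/2$. Both properties are preserved by finite products. They are also preserved by linear isomorphisms, which replace $\omega(t)$ by $C\omega(Ct)$.

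\begin{lemma}\label{bar}
Let $K$ be closed, $0\in K$, $r>0$, and let $\psi:[0,\infty)\to[0,\infty)$ be continuous and nondecreasing. Suppose that $\langle u,z'-z\rangle\le\|u\|\psi(\|z'-z\|)$ for all $z,z'\in K\cap3r\B$ and $u\in N_K(z)$. Then every random vector $\zeta$ in $K\cap r\B$ satisfies
$$
d(\E\zeta,K)\le\E\,\psi(2\|\zeta-\E\zeta\|).
$$
\end{lemma}

\begin{proof}
Let $c:=\E\zeta$ and assume $d:=d(c,K)>0$. The points having a nearest point in $K$ are dense \cite[Chapter~1]{CLSW}. Choose $c_k\to c$ with nearest points $p_k$. Then $u_k:=c_k-p_k\in N_K(p_k)$, $\|u_k\|\to d$, and $\|p_k\|\le2\|c_k\|\le3r$ for large $k$. Hence
$$
\langle u_k,c-p_k\rangle\le\|u_k\|\,\E\,\psi(\|\zeta-p_k\|).
$$
In the limit, $d\le\E\,\psi(\|\zeta-c\|+d)$. It remains to note that $d\le\|\zeta-c\|$.
\end{proof}

Taking $\psi(t)=\gamma t/4$ gives the following. If $K$ is super-regular at $0$ and $\gamma>0$, then
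\begin{equation}\label{two}
d\big(z+t(z'-z),K\big)\le\gamma t\|z'-z\|\qquad(0\le t\le1)
\end{equation}
for all $z,z'\in K$ sufficiently close to $0$.

Now let $S:P\rightrightarrows X$ be any mapping with closed graph $K$, and let $(\bar a,\bar x)\in K$. Denote by $\lip S(\bar a,\bar x)$ the infimum of all $\kappa>0$ such that
\begin{equation}\label{aub}
d(x,S(a'))\le\kappa\|a'-a\|
\end{equation}
for all $(a,x)\in K$ near $(\bar a,\bar x)$ and all $a'$ near $\bar a$. Its finiteness is the \emph{Aubin property}. By \cite[Theorem~4.7]{Mor}, it is also the infimum of all $\kappa>0$ such that
\begin{equation}\label{cod}
\|u\|\le\kappa\|v\|\quad\mbox{for all $z\in K$ near $(\bar a,\bar x)$ and all }(u,v)\in N_K(z).
\end{equation}
A \emph{local selection} is a map $s$ on a neighbourhood of $\bar a$ with $s(a)\in S(a)$ and $s(\bar a)=\bar x$. Denote by $\sel S(\bar a,\bar x)$ the infimum of the Lipschitz constants of local selections. It is $\infty$ if no local selection is Lipschitz. In the proofs we always take $(\bar a,\bar x)=(0,0)$.

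\begin{lemma}\label{low}
Let $K$ be super-regular at $(\bar a,\bar x)$. Let $|\cdot|$ be an equivalent norm on $P$, with dual norm $|\cdot|_*$. If some local selection is $L$-Lipschitz for $|\cdot|$ and $\kappa>L$, then \eqref{cod} holds with $|u|_*$ in place of $\|u\|$. In particular, $\lip S(\bar a,\bar x)\le\sel S(\bar a,\bar x)$.
\end{lemma}

\begin{proof}
Fix $\gamma\in(0,1)$ and then a sufficiently small $\rho>0$. Let $z\in K\cap\gamma\rho\B$ and $(u,v)\in N_K(z)$. Apply \eqref{om} with $\omega=\gamma$ and $z'=(a,s(a))$, where $|a|=\rho$:
$$
\langle u,a\rangle\le L\rho\|v\|+\|(u,v)\|\,(\|z\|+\gamma\|z'-z\|).
$$
Taking the supremum over $a$ gives $|u|_*\le L\|v\|+C\gamma(|u|_*+\|v\|)$, where $C$ depends only on $L$ and the norms. For small $\gamma$ this yields $|u|_*\le\kappa\|v\|$.
\end{proof}

\section{Selections in a Hilbert space}\label{s3}

\begin{theorem}\label{H}
Let $S:P\rightrightarrows X$ have closed graph $K$, and let $(\bar a,\bar x)\in K$.
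\begin{enumerate}
\item If $K$ is square Dini regular at $(\bar a,\bar x)$, then $\sel S(\bar a,\bar x)=\lip S(\bar a,\bar x)$.
\item If $K$ is super-regular at $(\bar a,\bar x)$ and $\lip S(\bar a,\bar x)<\infty$, then, for every $\alpha\in(0,1)$, there is an $\alpha$-H\"older local selection.
\end{enumerate}
\end{theorem}

The proof repeatedly halves the error of an approximate selection. The main point is that each step increases the Lipschitz constant by an amount which is quadratic in $\omega$.

Assume $\lip S(0,0)<\kappa<\infty$. After rescaling $P$, we may take $\kappa=1$. Let $K$ be $\omega$-regular at $0$. Choose $r>0$ so small that \eqref{om} holds on $K\cap3r\B$, and \eqref{aub} holds for $(a,x)\in K_0:=K\cap r\B$ and $\|a'\|\le r$. For $z=(a,x)$ put
$$
\|z\|_1:=\|a\|+\|x\|,\qquad \varphi(z):=\inf_{z'\in K_0}\|z-z'\|_1,\qquad U:=\{z\mid\|z\|_1\le r/3\}.
$$
Since $0\in K$, the points of $K$ which are almost $\|\cdot\|_1$-nearest to a point of $U$ lie in $K_0$. Together with \eqref{aub}, this gives
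\begin{equation}\label{phi}
\varphi(z)=\inf_{z'\in K}\|z-z'\|_1=d(x,S(a))\qquad(z=(a,x)\in U).
\end{equation}
Call a pair of positive numbers $(\delta,b)$ \emph{admissible} if
$$
2t\omega(t)\le\delta+bt^2/48\qquad(0\le t\le6r).
$$
We first replace $\varphi$ by its proximal hull, cf.\ \cite[Example~1.44]{RW}.

\begin{lemma}\label{hull}
Let $(\delta,b)$ be admissible. There is a function $f$ on $P\times X$ which is $1$-Lipschitz for $\|\cdot\|_1$, such that $f+b\|\cdot\|^2$ is convex, $0\le f\le\varphi$, and
\begin{equation}\label{fphi}
\varphi\le f+\delta+b\varphi^2\quad\mbox{on }U.
\end{equation}
\end{lemma}

\begin{proof}
Define
$$
f(z):=\inf\big\{\E\big[\varphi(z+\xi)+b\|\xi\|^2\big]\mid\E\xi=0\big\}.
$$
Then $f+b\|\cdot\|^2$ is the convex hull of $\varphi+b\|\cdot\|^2$, and only \eqref{fphi} needs proof. Fix $z\in U$, a random vector $\xi$ with mean zero, and $\eps>0$. Choose a random vector $\zeta$ in $K_0$ with $\|z+\xi-\zeta\|_1\le\varphi(z+\xi)+\eps$. Then $\|\zeta-z\|\le\varphi(z)+\eps+(1+\sqrt2)\|\xi\|$, so
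$$
V:=\E\|\zeta-\E\zeta\|^2\le\E\|\zeta-z\|^2\le2(\varphi(z)+\eps)^2+12\,\E\|\xi\|^2.
$$
By Lemma~\ref{bar} with $\psi(t)=\delta/2+bt^2/96$, the $\|\cdot\|_1$-distance from $\E\zeta$ to $K$ is at most $\delta+bV/12$. Hence, by \eqref{phi},
$$
\varphi(z)\le\|z-\E\zeta\|_1+\delta+\frac{bV}{12}
\le\E\big[\varphi(z+\xi)+b\|\xi\|^2\big]+\eps+\delta+b(\varphi(z)+\eps)^2.
$$
Let $\eps\downarrow0$ and take the infimum over $\xi$.
\end{proof}

The next lemma is the main step. Its proof uses the inequality behind Kirszbraun's theorem \cite{Kir} at all points of a finite configuration simultaneously. Weights on pairs of points are also the dual objects in Ball's approach to Lipschitz extension \cite{Ball}.

\begin{lemma}\label{step}
Let $0<\eps\le1/8$, $h>0$ and $L\ge(1-4\eps)^{-1}$. Suppose that $(\eps h/8,b)$ is admissible and $bh\le\eps^2/200$. Let $0\in D\subset P$, and let $s:D\to X$ be $L$-Lipschitz, with $s(0)=0$ and
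$$
\varphi(a,s(a))\le h,\qquad\|(a,s(a))\|_1+2h/\eps\le r/3\qquad(a\in D).
$$
Then there is $s':D\to X$ with Lipschitz constant at most $L(1+13bh/\eps)^{1/2}$, such that $s'(0)=0$ and
$$
\varphi(a,s'(a))\le h/2,\qquad\|s'(a)-s(a)\|\le2h/\eps\qquad(a\in D).
$$
\end{lemma}

\begin{proof}
Put $\delta:=\eps h/8$ and $\tau:=13b/\eps$, so that $\tau h\le1$. Take $f$ from Lemma~\ref{hull}. Observe that, for $a\in D$,
\begin{equation}\label{near}
\|x-s(a)\|\le2h/\eps\quad\Longrightarrow\quad(a,x)\in U\ \mbox{ and }\ \varphi(a,x)\le3h/\eps.
\end{equation}

\emph{Step 1: a variational problem.} Fix distinct points $a_0=0,a_1,\ldots,a_N$ of $D$. On the space of tuples $y=(y_0,\ldots,y_N)\in X^{N+1}$ with $y_0=0$, equipped with the maximum norm, consider
$$
J(y):=\max_if(a_i,y_i)+\frac{Q(y)}{\tau},\qquad
Q(y):=\max\Big\{0,\ \max_{i<j}\frac{\|y_i-y_j\|^2}{L^2\|a_i-a_j\|^2}-1\Big\}.
$$
The function $J$ is continuous and nonnegative, and its value at $(s(a_i))$ is at most $h$. Ekeland's variational principle gives a tuple $y$ which minimizes $J+\frac\eps2\|\cdot-y\|_\infty$ and satisfies
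$$
J(y)\le h,\qquad\max_i\|y_i-s(a_i)\|\le2h/\eps.
$$
Put $z_i:=(a_i,y_i)$ and $\lambda:=L(1+Q(y))^{1/2}$. Then
\begin{equation}\label{lam}
\|y_i-y_j\|\le\lambda\|a_i-a_j\|\ \mbox{ for all }i,j,\qquad L^2\le\lambda^2\le L^2(1+\tau h)\le2L^2.
\end{equation}
We claim that $\max_if(z_i)\le h/4$. Suppose the contrary.

\emph{Step 2: multipliers.} The tuple $y$ also minimizes the continuous convex function
$$
y'\mapsto\max_i\big(f(a_i,y_i')+b\|y_i'-y_i\|^2\big)+\frac{Q(y')}{\tau}+\frac\eps2\|y'-y\|_\infty.
$$
Let $I$ be the set of indices at which $f(z_i)$ is maximal. Since $f(z_0)=0$, we have $0\notin I$. The sum, maximum and chain rules of convex analysis provide:
\begin{itemize}
\item numbers $\alpha_i\ge0$ $(i\in I)$ with sum $1$, and vectors $(u_i,v_i)\in P\times X$ $(i\in I)$ such that
\begin{equation}\label{sub}
f(z)\ge f(z_i)+\langle(u_i,v_i),z-z_i\rangle-b\|z-z_i\|^2\quad\mbox{for all }z;
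\end{equation}
\item weights $w_{ij}=w_{ji}\ge0$, which vanish unless $i\ne j$ and $\|y_i-y_j\|=\lambda\|a_i-a_j\|$, such that $\sum_{i,j}w_{ij}\|a_i-a_j\|^2\le4/(\tau L^2)$;
\item vectors $m_i$ $(i\in I)$ with $\sum_i\|m_i\|\le\eps/2$.
\end{itemize}
With the notation $\Delta a_i:=\sum_jw_{ij}(a_j-a_i)$ and $\Delta y_i:=\sum_jw_{ij}(y_j-y_i)$, they satisfy
\begin{equation}\label{kkt}
\Delta y_i=\alpha_iv_i+m_i\qquad(i\in I).
\end{equation}
Here $w_{ij}=2\pi_{ij}/(\tau L^2\|a_i-a_j\|^2)$ for $i<j$, where $\pi_{ij}$ are the multipliers of the active terms of $Q$, whose sum is at most $1$. As $1+\lambda^2\le3L^2$, we have
\begin{equation}\label{en}
\sum_{i,j}w_{ij}\|z_i-z_j\|^2\le12/\tau.
\end{equation}

Let $i\in I$. The Lipschitz property of $f$ and \eqref{sub} give $\|u_i\|\le1$ and $\|v_i\|\le1$. Put $\varphi_i:=\varphi(z_i)$, so that $h/4<\varphi_i\le3h/\eps$. Apply \eqref{sub} at points $(a_i,x)\in K_0$ with $\|x-y_i\|\to\varphi_i$; they exist by \eqref{phi}, and $f$ vanishes at them. This gives $\|v_i\|\varphi_i\ge f(z_i)-b\varphi_i^2$. By \eqref{fphi},
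\begin{equation}\label{v}
\|v_i\|\ge1-\delta/\varphi_i-2b\varphi_i\ge1-\eps.
\end{equation}

\emph{Step 3: a contradiction.} If $w_{ij}>0$ and $w_{ik}>0$, then \eqref{lam} and polarization give
$$
\langle y_j-y_i,y_k-y_i\rangle\ge\lambda^2\langle a_j-a_i,a_k-a_i\rangle.
$$
Multiplying by $w_{ij}w_{ik}$ and summing over $j,k$, we get $\|\Delta y_i\|\ge\lambda\|\Delta a_i\|$. For $i\in I$, it follows from \eqref{kkt} that
$$
\|\Delta a_i\|\le(1-4\eps)(\alpha_i+\|m_i\|).
$$
Now put $z=z_j$ in \eqref{sub}, use $f(z_j)\le f(z_i)$, multiply by $w_{ij}$ and sum over $j$. By \eqref{kkt} and \eqref{v},
\begin{align*}
b\sum_jw_{ij}\|z_j-z_i\|^2&\ge\langle u_i,\Delta a_i\rangle+\langle v_i,\Delta y_i\rangle\\
&\ge-(1-4\eps)(\alpha_i+\|m_i\|)+(1-2\eps)\alpha_i-\|m_i\|
\ \ge\ 2\eps\alpha_i-2\|m_i\|.
\end{align*}
Summing over $i\in I$ and using \eqref{en}, we obtain $12b/\tau\ge\eps$. This contradicts the choice of $\tau$ and proves the claim.

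\emph{Step 4: passage to $D$.} Let $C(0):=\{0\}$ and, for $a\in D\setminus\{0\}$,
$$
C(a):=\big\{x\in B_{2h/\eps}(s(a))\mid f(a,x)+b\|x-s(a)\|^2\le h/4+4bh^2/\eps^2\big\}.
$$
These sets are closed, convex and bounded, hence weakly compact. We have shown that $C$ has an $L(1+\tau h)^{1/2}$-Lipschitz selection on every finite subset of $D$. The Lipschitz inequalities define weakly closed sets, so Tychonoff's theorem gives such a selection $s'$ on $D$. By \eqref{fphi} and \eqref{near},
\[
\varphi(a,s'(a))\le\frac h4+\frac{\eps h}8+\frac{13bh^2}{\eps^2}\le\frac h2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{H}]
By Lemma~\ref{low}, we may assume $\lip S(0,0)<\infty$ in both parts, and we use the normalization above. For (i), it suffices to find local selections with Lipschitz constants arbitrarily close to $1$.

Fix $\eps\in(0,1/8]$ and put
$$
\rho:=\eps r/15,\qquad D:=\rho\B,\qquad h_k:=2^{-k}\rho,\qquad\delta_k:=\eps h_k/8\qquad(k\ge0).
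$$
Suppose that the pairs $(\delta_k,b_k)$ are admissible and $b_kh_k\le\eps^2/200$. Start from $s_0:=0$, for which $\varphi(a,s_0(a))\le h_0$ on $D$, and apply Lemma~\ref{step} repeatedly. This is possible because $\rho+\sum_k2h_k/\eps\le r/3$. We obtain maps $s_k$ with Lipschitz constants at most
$$
L_k:=\frac1{1-4\eps}\prod_{j<k}(1+13b_jh_j/\eps)^{1/2}.
$$
They converge uniformly to a map $s$, with $\|s-s_k\|\le4h_k/\eps$. By \eqref{phi} and the closedness of $K$, the map $s$ is a local selection. It remains to choose the numbers $b_k$.

(i) Let $\omega$ satisfy \eqref{dini}. Put $t_j:=6r\,2^{-j}$ for $j\ge0$, and
$$
b_k:=1+192\sum_{j:\ 2t_j\omega(t_j)>\delta_k}\frac{\omega(t_j)}{t_j}.
$$
The sum is finite. For $t\in(t_{j+1},t_j]$, the number $2t\omega(t)$ is bounded both by $2t_j\omega(t_j)$ and by $4t^2\omega(t_j)/t_j$. Hence $(\delta_k,b_k)$ is admissible. For fixed $j$, the numbers $\delta_k$ below $2t_j\omega(t_j)$ add up to at most $4t_j\omega(t_j)$. Interchanging the order of summation gives
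$$
\sum_kb_kh_k\le2\rho+\frac{6144}{\eps}\sum_j\omega(t_j)^2
\le2\rho+\frac{6144}{\eps\ln2}\int_0^{12r}\frac{\omega(t)^2}{t}\,dt.
$$
This tends to zero as $r\downarrow0$. So the construction applies for small $r$, and $\sup_kL_k$ is then arbitrarily close to $(1-4\eps)^{-1}$. Since $\eps$ is arbitrary, (i) follows.

(ii) Take $\eps=1/8$ and a constant $\omega=\gamma$. The numbers $b_k:=48\gamma^2/\delta_k$ give admissible pairs, with $b_kh_k=3072\gamma^2$. For small $\gamma$, the construction applies and $L_k\le2\cdot2^{(1-\alpha)k}$. Given $a\ne a'$ in $D$, choose $k$ with $h_k<\|a-a'\|\le2h_k$. Then
$$
\|s(a)-s(a')\|\le(2L_k+64)h_k\le68\rho\,2^{-\alpha k}\le68\rho^{1-\alpha}\|a-a'\|^\alpha,
$$
which proves (ii).
\end{proof}

\section{Selections in finite dimensions}\label{s4}

In finite dimensions condition \eqref{dini} can be removed. The sum over scales may now diverge, and we replace it by a finite induction on dimension.

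\begin{definition}
A nonempty closed set $A\subset\R^n$ is \emph{$\gamma$-convex} if
\begin{equation}\label{gam}
d\big(y+t(y'-y),A\big)\le\gamma t\|y'-y\|\qquad(y,y'\in A,\ 0\le t\le1).
\end{equation}
A closed convex set $D$ \emph{cuts} a closed set $A$ \emph{with constant $M$} if $A\cap D\ne\emptyset$ and $d(y,A\cap D)\le M\,d(y,D)$ for all $y\in A$.
\end{definition}

If $D$ cuts $A$ with constant $M$, then passing through a nearest point of $A$ gives
\begin{equation}\label{cut}
d(z,A\cap D)\le(1+M)\,d(z,A)+M\,d(z,D)\qquad(z\in\R^n).
\end{equation}
This has two consequences. If $A$ is $\gamma$-convex, then $A\cap D$ is $(1+M)\gamma$-convex. If $D'$ cuts $A'$ with the same constant, then
\begin{equation}\label{cutH}
d_H(A\cap D,A'\cap D')\le(1+M)\big(d_H(A,A')+d_H(D,D')\big).
\end{equation}

We cut with balls, with hyperplanes, and with the following discs orthogonal to a chord:
$$
D(y,y',t):=y+t(y'-y)+\Gamma\big(\min\{t,1-t\}(y'-y)\big),\qquad
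\Gamma(w):=\{u\mid u\perp w,\ \|u\|\le\|w\|\}.
$$
Note that
\begin{equation}\label{disc}
d_H(\Gamma(w),\Gamma(w'))\le2\|w-w'\|.
\end{equation}
Indeed, shrink $u\in\Gamma(w)$ to length at most $\|w'\|$, and then project it onto the orthogonal complement of $w'$. Each operation moves it by at most $\|w-w'\|$.

\begin{lemma}\label{cuts}
Let $A$ be $\gamma$-convex.
\begin{enumerate}
\item If $\gamma\le1/6$ and $d(c,A)\le\rho/2$, then $B_\rho(c)$ cuts $A$ with constant $7$. For this, \eqref{gam} is needed only for $y,y'\in A\cap B_{2\rho}(c)$.
\item Let $0<\diam A<\infty$ and $\gamma M\le1/2$. Suppose that on each side of a hyperplane $H$ there is a point of $A$ at distance at least $(\diam A)/M$ from $H$. Then $H$ cuts $A$ with constant $4M$.
\item If $\gamma\le1/128$, $y,y'\in A$ and $t\in[0,1]$, then $D(y,y',t)$ cuts $A$ with constant $263$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Take $p\in A\cap B_{\rho/2}(c)$, and let $y\in A$ with $\|y-c\|=\rho+h$, $h>0$. If $h\ge\rho/2$, then $\|y-p\|\le4h$. Otherwise put $t:=2h/(h+\rho/2)<1$. The point $y+t(p-y)$ lies in $B_{\rho-h}(c)$, and $t\|p-y\|\le6h$. By \eqref{gam}, some point of $A$ is within $h$ of it. That point belongs to $B_\rho(c)$ and is within $7h$ of $y$.

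(ii) Let $y\in A$ and $h:=d(y,H)>0$. The segment from $y$ to the given point on the other side meets $H$ within distance $Mh$ of $y$. By \eqref{gam}, there is $y_1\in A$ with $d(y_1,H)\le h/2$ and $\|y_1-y\|\le2Mh$. Repeating this step, we converge to a point of $A\cap H$ within $4Mh$ of $y$.

(iii) Let $c$ be the centre of the disc $D$ and $\rho$ its radius. If $\rho=0$, then $D$ is a point of $A$ and the assertion is clear. Otherwise $D=B\cap H$, where $B:=B_\rho(c)$ and $H$ is a hyperplane. Applying \eqref{gam} from the endpoint nearer to $c$ gives $d(c,A)\le\gamma\rho$. By (i), the set $A\cap B$ is $8\gamma$-convex. The two points of $[y,y']$ at distance $\rho/2$ from $c$ are within $3\gamma\rho/2\le\rho/4$ of $A$. Hence (ii) applies to $A\cap B$ with $M=8$. For $z\in A$, inequality \eqref{cut} and (i) give
\[
d(z,A\cap D)\le33\,d(z,A\cap B)+32\,d(z,H)\le263\,d(z,D).\qedhere
\]
\end{proof}

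A \emph{selector} on a family of sets is a map $\sigma$ with $\sigma(A)\in A$. Lipschitz continuity of maps defined on such families refers to $d_H$.

\begin{theorem}\label{selector}
For every $n$ there are $\gamma_n>0$ and a Lipschitz selector on the family of all compact $\gamma_n$-convex subsets of $\R^n$.
\end{theorem}

\begin{proof}
Fix $n$. Let $\mathcal K_k(\gamma)$ be the family of compact $\gamma$-convex subsets of $\R^n$ whose affine hull has dimension at most $k$. We construct $\gamma_k>0$ and a Lipschitz selector $\sigma_k$ on $\mathcal K_k(\gamma_k)$ by induction on $k$. The case $k=0$ is trivial.

Suppose $\sigma_{k-1}$ is given. The cuts below have constants depending only on $n$. Choose $\gamma_k$ so small that Lemma~\ref{cuts} applies to them and the resulting sets are $\gamma_{k-1}$-convex. Every selector satisfies $\|\sigma(A)-\sigma(\{y\})\|\le d_H(A,\{y\})$. So it suffices to treat the family $\mathcal A$ of members of $\mathcal K_k(\gamma_k)$ which are not singletons.

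For $A\in\mathcal A$, let $\prod_i[l_i(A),r_i(A)]$ be the smallest coordinate box containing $A$. The functions $l_i$ and $r_i$ are $1$-Lipschitz. Put
$$
w_i:=r_i-l_i,\qquad W_i:=\max_{j\le i}w_j,\qquad W:=W_n>0.
$$
Let $H_i(A)$ be the hyperplane on which the $i$th coordinate equals $(l_i+r_i)/2$. If $w_i\ge W/2$, then Lemma~\ref{cuts}(ii) applies with $M=4\sqrt n$, and $A\cap H_i(A)\in\mathcal K_{k-1}(\gamma_{k-1})$. By \eqref{cutH},
$$
s_i(A):=\sigma_{k-1}(A\cap H_i(A))
$$
is a Lipschitz selector on $\{A\in\mathcal A\mid w_i\ge W/2\}$.

It remains to glue these selectors. Put $\theta_i:=\frac12+\frac i{2n}$ and $\mathcal A_i:=\{A\in\mathcal A\mid W_i\ge\theta_iW\}$. We construct Lipschitz selectors on $\mathcal A_1,\ldots,\mathcal A_n=\mathcal A$ in turn, starting with $s_1$ on $\mathcal A_1$.

Suppose that a Lipschitz selector on $\mathcal A_{i-1}$ is given. Extend it and $s_i$ to Lipschitz maps $y$ and $y'$, respectively, from $\mathcal A$ to $\R^n$. Truncating the $j$th coordinates between $l_j$ and $r_j$, we may assume $\|y'-y\|\le\sqrt n\,W$. Let $t(A)$ be the number $2n(\theta_i-W_{i-1}/W)$ truncated to $[0,1]$. Then
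$$
|t(A)-t(A')|\le8n\,d_H(A,A')/W(A).
$$
It follows that $t(y'-y)$ and $\min\{t,1-t\}(y'-y)$ are Lipschitz on $\mathcal A$. By \eqref{disc}, so is $D(A):=D(y(A),y'(A),t(A))$.

Let $A\in\mathcal A_i$. If $t(A)<1$, then $A\in\mathcal A_{i-1}$, so $y(A)\in A$. If $t(A)>0$, then $W_{i-1}<\theta_iW$, so $w_i\ge\theta_iW$ and $y'(A)\in A$. Thus $D(A)$ is either a single point of $A$, or a disc as in Lemma~\ref{cuts}(iii) orthogonal to a nontrivial chord of $A$. In both cases it cuts $A$ with constant $263$, and $A\cap D(A)\in\mathcal K_{k-1}(\gamma_{k-1})$. By \eqref{cutH}, the map $A\mapsto\sigma_{k-1}(A\cap D(A))$ is a Lipschitz selector on $\mathcal A_i$.
\end{proof}

The constant of this selector depends on $n$. We apply it only to a correction term whose Lipschitz constant tends to zero, so this dependence disappears from the result.

\begin{theorem}\label{F}
Let $P$ and $X$ be finite dimensional. Let $S:P\rightrightarrows X$ have closed graph $K$, super-regular at $(\bar a,\bar x)$. Then $\sel S(\bar a,\bar x)=\lip S(\bar a,\bar x)$.
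\end{theorem}

\begin{proof}
By Lemma~\ref{low}, it suffices to take a finite $\kappa>\lip S(0,0)$ and find a $\kappa$-Lipschitz local selection.

\emph{Step 1: the tangent cone.} Let $T$ be the cone of all limits of $z_k/t_k$ with $z_k\in K$ and $t_k\downarrow0$. Inequality \eqref{two} with $z=0$ and $z'=z_k$ shows that $d(te,K)=o(t)$ for each $e\in T$. Applied to midpoints, it then shows that $T$ is convex. By compactness of the unit sphere,
\begin{equation}\label{tan}
d(e,K)=o(\|e\|)\quad(e\in T),\qquad d(z,T)=o(\|z\|)\quad(z\in K).
\end{equation}
By \eqref{aub}, for every $a\in P$ there is $(a,x)\in T$ with $\|x\|\le\lip S(0,0)\|a\|$. Since $T+T\subset T$, the mapping with graph $T$ satisfies \eqref{aub} with constant $\lip S(0,0)$. By Theorem~\ref{H}(i), it has a local selection $s_0$ with Lipschitz constant less than $\kappa$.

Let $Z$ be the linear span of $T$, and $\pi$ the orthogonal projection onto $Z$. As $T$ projects onto $P$, so does its relative interior. Hence the relative interior contains vectors $v\in\{0\}\times X$ of arbitrarily small norm. Choose $v$ so small that the $X$-component of
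$$
e(a):=(a,s_0(a))+\|a\|v
$$
still has Lipschitz constant less than $\kappa$. Let $M$ be a Lipschitz constant of $e$. There is $c>0$ such that
\begin{equation}\label{int}
e(a)+c\|a\|(\B\cap Z)\subset T.
\end{equation}

By \eqref{tan}, we can fix $r>0$ with $\|z-\pi z\|\le\|\pi z\|$ on $K\cap r\B$. Define compact sets
$$
G(a):=\{y\in Z^\perp\mid e(a)+y\in K\cap r\B\}.
$$
Then $G(0)=\{0\}$ and $G(a)\subset M\|a\|\B$. Using \eqref{tan} again, we get $G(a)\subset o(\|a\|)\B$.

\emph{Step 2: an error bound.} Fix $\eps\in(0,1/2]$. We claim that, for all sufficiently small $a\ne0$,
\begin{equation}\label{eb}
d(z-\pi z,G(a))\le2\eps\|e(a)-\pi z\|\qquad(z\in K,\ \|z\|\le5M\|a\|).
\end{equation}
First let $z\in K$ with $\|z\|\le23M\|a\|$ and $h:=e(a)-\pi z\ne0$. Put
$$
q:=e(a)+c\|a\|\frac h{\|h\|},\qquad t:=\frac{\|h\|}{\|h\|+c\|a\|}.
$$
Then $t(q-\pi z)=h$. By \eqref{int} and \eqref{tan}, there is $p\in K$ with $\|p-q\|=o(\|a\|)$. We have
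$$
z+t(p-z)=z+h+t(p-q)-t(z-\pi z).
$$
By \eqref{two} and \eqref{tan}, there is $z'\in K$ with $\|z'-z-h\|\le t\,o(\|a\|)$, uniformly in $z$. Since $t\le\|h\|/(c\|a\|)$, this is at most $\eps\|h\|$ for small $a$. Consequently, $\|e(a)-\pi z'\|\le\eps\|h\|$, and the $Z^\perp$-components of $z$ and $z'$ differ by at most $\eps\|h\|$.

Now start from $z$ as in \eqref{eb} and repeat this step. The total displacement is at most $3\|h\|\le18M\|a\|$, so the step remains applicable. The limit $z^*$ lies in $K\cap r\B$ and satisfies $\pi z^*=e(a)$. Its $Z^\perp$-component is within $2\eps\|h\|$ of that of $z$. This proves \eqref{eb}.

\emph{Step 3: the correction.} Taking $z=0$ in \eqref{eb} shows that $G(a)\ne\emptyset$ for small $a$.

Let $a,a'$ be small and $y'\in G(a')$. If $\|a'\|\le2\|a\|$, then \eqref{eb} with $z=e(a')+y'$ gives
$$
d(y',G(a))\le2\eps M\|a-a'\|.
$$
If $\|a'\|>2\|a\|$, the same bound holds, because both sets lie in $o(\|a'\|)\B$ and $\|a-a'\|\ge\|a'\|/2$. Thus $G$ is $2\eps M$-Lipschitz near $0$.

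Next let $y,y'\in G(a)$, $y_t:=y+t(y'-y)$ with $t\in[0,1]$, and $\gamma\in(0,1)$. For small $a$, inequality \eqref{two} gives $z\in K$ within $\gamma t\|y'-y\|$ of $e(a)+y_t$. By \eqref{eb}, $d(y_t,G(a))\le2\gamma t\|y'-y\|$. So $G(a)$ is $2\gamma$-convex for all small $a$.

We can therefore define $g(a):=\sigma(G(a))$ near $0$, where $\sigma$ is the selector of Theorem~\ref{selector} in $P\times X$. Then $g(0)=0$ and $e(a)+g(a)\in K$. The Lipschitz constant of $g$ on $\rho\B$ tends to zero as $\rho\downarrow0$.

Let subscripts denote components in $P$ and $X$. By the contraction principle, the map $a\mapsto a+g_P(a)$ has a right inverse $\iota$ near $0$ with $\iota(0)=0$. On a small enough ball, the Lipschitz constant of $\iota$ is arbitrarily close to $1$. Hence $s:=(e_X+g_X)\circ\iota$ is a local selection of $S$, and it is $\kappa$-Lipschitz near $0$.
\end{proof}

\section{Applications to collections of sets}\label{s5}

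We return to the mapping $S:X^m\rightrightarrows X$ given by \eqref{S}.

\begin{theorem}\label{main}
Let $\Omega_1,\ldots,\Omega_m$ be closed subsets of a Hilbert space $X$ with a common point $\bar x$. Suppose that either
\begin{itemize}
\item[\rm(a)] $\dim X<\infty$ and all the sets are super-regular at $\bar x$, or
\item[\rm(b)] all the sets are square Dini regular at $\bar x$.
\end{itemize}
Then $\Om$ is uniformly regular at $\bar x$ if and only if there is a Lipschitz map $s$, defined near $0\in X^m$, such that
\begin{equation}\label{s}
s(0)=\bar x,\qquad s(a)\in\bigcap_{i=1}^m(\Omega_i-a_i).
\end{equation}
The infimum of the Lipschitz constants of such maps equals $1/\hat\mu[\Om](\bar x)$.

If the sets are only assumed super-regular at $\bar x$, then uniform regularity implies that \eqref{s} has an $\alpha$-H\"older solution for every $\alpha\in(0,1)$.
\end{theorem}

\begin{proof}
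The linear isomorphism $(a,x)\mapsto(x+a_1,\ldots,x+a_m,x)$ carries $\gph S$ onto $\Omega_1\times\cdots\times\Omega_m\times X$. So $\gph S$ is closed and inherits the regularity of the sets at $(0,\bar x)$. Its Fr\'echet normals at $(a,x)$ are exactly the vectors
\begin{equation}\label{nor}
\Big((u_1,\ldots,u_m),\ \sum_iu_i\Big),\qquad u_i\in N_{\Omega_i}(x+a_i).
\end{equation}
By \eqref{cod}, $\lip S(0,\bar x)=1/\hat\mu[\Om](\bar x)$. Now apply Theorems~\ref{H} and~\ref{F}.
\end{proof}

For two sets, the original primal constant is also recovered exactly. The restriction $\hat\theta\le1/\sqrt2$ below says that the constant $1-2\hat\eta^2$ of \cite{KT} is nonnegative.

\begin{corollary}
Let $m=2$, assume {\rm(a)} or {\rm(b)}, and let $0<\hat\theta[\Om](\bar x)\le1/\sqrt2$. If translations are measured by $\max\{\|a_1\|,\|a_2\|\}$, then the infimum of the Lipschitz constants in \eqref{s} equals $1/\hat\theta[\Om](\bar x)$.
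\end{corollary}

\begin{proof}
By \cite[Proposition~6]{KT}, the number $c:=1-2\hat\eta^2\ge0$ is the limit, as $\delta\downarrow0$, of the supremum of $-\langle u_1,u_2\rangle$ over unit vectors $u_i\in\widehat N_{\Omega_i}(\bar x,\delta)$. Since $2\|u_1\|\|u_2\|\le\|u_1\|^2+\|u_2\|^2$, we get $\hat\mu^2\ge1-c=2\hat\eta^2$. By Theorem~\ref{main}, the infimum is at most $\sqrt2/\hat\mu\le1/\hat\eta$. The opposite inequality follows from \eqref{nor} and Lemma~\ref{low} for the maximum norm. Finally, $\hat\eta=\hat\theta$.
\end{proof}

The modulus of metric regularity of a mapping $F$ equals the Aubin modulus of $F^{-1}$ \cite{DR}. Theorems~\ref{H} and~\ref{F} thus give a Lipschitz form of the Bartle--Graves theorem for nonconvex graphs.

\begin{corollary}
Let $F:X\rightrightarrows Y$ be a closed graph mapping between Hilbert spaces, metrically regular at $(\bar x,\bar y)\in\gph F$ with modulus $\kappa_0$. Suppose that $\gph F$ is square Dini regular at $(\bar x,\bar y)$, or that it is super-regular there and both spaces are finite dimensional. Then, for every $\kappa>\kappa_0$, there is a $\kappa$-Lipschitz map $s$ near $\bar y$ with $s(\bar y)=\bar x$ and $y\in F(s(y))$. There is no such map for $\kappa<\kappa_0$.
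\end{corollary}

Hilbert spaces cannot be replaced here by general Banach spaces, even for linear $F$ \cite[Corollary~3.2]{GK}.

In finite dimensions we also obtain an approximate projection onto the intersection which is Lipschitz jointly in the point and the translations. The formula is borrowed from the parametrization of convex-valued mappings \cite[Chapter~9]{AF}, with Theorem~\ref{selector} in place of the Steiner point.

\begin{corollary}
Assume {\rm(a)}, and let $\Om$ be uniformly regular at $\bar x$. There is a Lipschitz map $R$, defined near $(0,\bar x)$, with $R(a,x)\in S(a)$ and $\|R(a,x)-x\|\le2d(x,S(a))$. In particular, $R(a,\cdot)$ is a local retraction onto $S(a)$.
\end{corollary}

\begin{proof}
By \eqref{aub}, the function $\rho(a,x):=2d(x,S(a))$ is Lipschitz near $(0,\bar x)$. Let $\gamma>0$ be small. By \eqref{two} and \eqref{aub}, the sets $S(a)$ satisfy \eqref{gam} for $a$ near $0$ and $y,y'$ near $\bar x$. Lemma~\ref{cuts}(i) shows that $B_{\rho(a,x)}(x)$ cuts $S(a)$ with constant $7$. By \eqref{cut} and \eqref{aub}, the sets $S(a)\cap B_{\rho(a,x)}(x)$ are $8\gamma$-convex and Lipschitz in $(a,x)$. Apply the selector of Theorem~\ref{selector} to them.
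\end{proof}

We finish with two examples. Both use the following observation. Let $S:P\rightrightarrows X$ have closed graph and the Aubin property at $(0,0)$. By \eqref{cod}, the pair $\Omega_1:=\gph S$, $\Omega_2:=\{0\}\times X$ is uniformly regular at the origin. Restricting a solution of \eqref{s} for this pair to $a_1=0$, $a_2=(-a,0)$ gives a local selection of $S$.

\begin{example}
Super-regularity of just one set, as assumed in the convergence theorems of \cite{LLM,KT}, does not give even a continuous selection. Consider the inverse of the classical winding map of the complex plane, $S(\rho e^{it}):=\{\pm\rho e^{it/2}\}$. It is Lipschitz for $d_H$, and has no continuous selection on any circle centred at $0$. The associated uniformly regular pair in $\R^4$ consists of a semialgebraic cone and a linear subspace.
\end{example}

\begin{example}\label{ex}
In infinite dimensions, super-regularity of all the sets does not give a Lipschitz selection. Lipschitz convex-valued mappings without Lipschitz selections are known; see \cite{PY} and the discussion in \cite{BR}. We need a quantitative version with a Euclidean parameter, and give the details.

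Let $\mathbb T$ be the unit circle of $\R^2$ with normalized length measure, and fix $\alpha>0$. Taking a sufficiently narrow bump at $0$, choose a smooth function $\chi\ge0$ on $\R$ such that, for $v\in\mathbb T$,
$$
\int_{\mathbb T}\chi(v\cdot\xi)\,d\xi=1,\qquad
\int_{\mathbb T}(v\cdot\xi)^2\chi(v\cdot\xi)^2\,d\xi\le\alpha^2.
$$
Let $\beta\ge1$ be the sum of the $L^2(\mathbb T)$ norms of $\chi(v\cdot\xi)$ and $\chi'(v\cdot\xi)$. Take an integer $N\ge(\beta/\alpha)^2$, and put $r_k:=2^{k-N}/(8\beta)$ for $1\le k\le N$. For $a\in\R^2$ and $v_1,\ldots,v_N\in\mathbb T$, define
$$
p_0:=a,\qquad p_k:=p_{k-1}-r_kv_k,\qquad
y_k(\xi):=r_k\,\chi(v_k\cdot\xi)\,e^{ip_{k-1}\cdot\xi/r_k}.
$$
Let $F(a)$ be the closed convex hull of all the tuples $y=(y_k)$ so obtained, in the real Hilbert space $L^2(\mathbb T;\mathbb C)^N$. Since $\|y_k\|\le\beta r_k\le2^{k-N}/8$, we have $F(a)\subset\B$.

Let $a$ move along a segment with unit speed, and let the vectors $v_k$ solve, successively,
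$$
r_k\dot v_k=w_k:=\dot p_{k-1}-(\dot p_{k-1}\cdot v_k)v_k.
$$
They remain on $\mathbb T$. Also $\|\dot p_{k-1}\|^2=\|\dot p_k\|^2+\|w_k\|^2$, so $\|\dot p_k\|\le1$ and $\sum_k\|w_k\|^2\le1$. As $|\dot p_{k-1}\cdot\xi|\le|v_k\cdot\xi|+\|w_k\|$, we get $\|\dot y_k\|\le\alpha+\beta\|w_k\|$. Hence $F$ is Lipschitz with constant $\alpha\sqrt N+\beta\le2\alpha\sqrt N$.

Now let $s=(s_k)$ be an $L$-Lipschitz selection of $F$ on the unit disc. Put $e_k(a)(\xi):=e^{ia\cdot\xi/r_k}$. Since $\|a-p_{k-1}\|\le r_k$ and $\cos1>1/2$, we have $\langle s_k(a),e_k(a)\rangle\ge r_k/2$. The Laplacian of $e_k$ equals $-e_k/r_k^2$, and its derivative has Hilbert--Schmidt norm $1/r_k$. Green's formula and $\|s_k\|\le1/8$ give
$$
\frac\pi2\le\int_{\|a\|\le1}\|\nabla s_k\|_{\rm HS}\,da+\frac\pi4.
$$
So the mean of $\|\nabla s_k\|^2_{\rm HS}$ over the disc is at least $1/16$. Summing over $k$ gives $2L^2\ge N/16$.

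Divide $F$ by $2\alpha\sqrt N\ge1$ and take $\alpha$ small. For every $j\ge1$ this yields a $1$-Lipschitz mapping $F_j:\R^2\rightrightarrows\ell_2$, with closed convex values in $\B$, whose selections on the unit disc have Lipschitz constant at least $j^2$. Put $c_j:=(4^{-j},0)$ and $\rho_j:=4^{-j-1}$. On the disjoint discs $B_{2\rho_j}(c_j)$ define
$$
S(c_j+\rho_ja):=\frac{\rho_j}{j}\min\{1,2-\|a\|\}\,F_j(a)\qquad(\|a\|\le2),
$$
and let $S:=\{0\}$ elsewhere. Every selection of $S$ has Lipschitz constant at least $j$ on the $j$th disc, so $\sel S(0,0)=\infty$. On the other hand, $S$ is $(2/j)$-Lipschitz on that disc. So, for every $\eps>0$, it is $\eps$-Lipschitz near $0$, and $\lip S(0,0)=0$.

Finally, let $(u,v)$ be normal to $\gph S$ at $(a,x)$ near the origin. Then $\|u\|\le\eps\|v\|$ by \eqref{cod}, and $v$ is normal to the convex set $S(a)$ at $x$. For $(a',x')\in\gph S$ near the origin, it follows that
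$$
\langle u,a'-a\rangle+\langle v,x'-x\rangle\le2\eps\|v\|\,\|a'-a\|.
$$
Thus $\gph S$ is super-regular at the origin.
\end{example}

\begin{remark}
Example~\ref{ex} shows that the square Dini condition in Theorem~\ref{main}(b) cannot be weakened to super-regularity. We do not know whether the exponent $2$ in \eqref{dini} is the best possible.
\end{remark}

\end{document}
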